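# Discrimination by the neural response: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smale, Rosasco, Bouvrie, Caponnetto and Poggio showed that the derived kernel of the exhaustive architecture determines a string up to reversal, with checkerboard patterns as the only exception. We give a short, self-contained proof. Each string is replaced by the string of its unordered pairs of adjacent characters, and the induction runs over all alphabets at once. The case analysis of the original proof then gives way to two elementary facts about unordered pairs.

## 1 Introduction

The aim of this note is to explain, as simply as possible, why the neural response tells strings apart. The neural response was introduced in [6] as a model of the hierarchical computations in visual cortex. At each layer it records how well the parts of an input match a set of templates, and discards the position of the best match. It is therefore not obvious how much of the input survives. Theorem 4.1 of [6] gives an answer for strings: when all layers and templates are present, two distinct strings with the same normalized response are either reversals of each other or have the form $aba\cdots a$ and $bab\cdots b$.

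The proof in [6] applies an inductive hypothesis to the prefixes and suffixes of the two strings, and then works through the ways in which the resulting relations can overlap. We shorten the strings differently, by passing to adjacent pairs. This changes the alphabet, but the inductive hypothesis is now used only once, and there are no overlapping relations to reconcile.

From [6] we take the observation that a string responds maximally to its own substrings. The passage to adjacent pairs is also familiar. It sends a walk in a graph to its sequence of edges, as in the theory of line graphs and their generalizations [3, 4], and it is an unordered form of the two-block code of symbolic dynamics [5]. What we add is its use as the inductive step, and no result of these works is assumed. Invariance of the neural response is studied further in [2], while [1, 7] generalize the model and return to the case of strings. We have not been able to consult the full texts of [1, 7], so our detailed comparison, given in the Appendix, is with [6].

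Section 2 recalls the derived kernel and defines pair strings. Section 3 treats invariance, which is the easy converse of the theorem and is not needed for its proof. The theorem is stated and proved in Section 4.

## 2 Derived Kernel and Pair Strings

### 2.1 Preliminaries

An *$m$-string* over a finite alphabet $S$ is a function $f:\{1,\dots,m\}\to S$. The *exhaustive architecture* has

- one layer for each length $m=1,\dots,n$,
- the template set $T_m=S^m$ at layer $m$,
- two translations from each layer to the next, $h_1(j)=j$ and $h_2(j)=j+1$.

Thus $f\circ h_1$ is $f$ without its last character, and $f\circ h_2$ is $f$ without its first. We write $f\sim g$ when $f$ equals $g$ or the reversal of $g$.

**Definition 2.1** (Checkerboard pair). Two strings of the same odd length $m\ge 3$ form a *checkerboard pair* if they are $aba\cdots a$ and $bab\cdots b$, alternating in two distinct characters $a,b$.

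### 2.2 The Derived Kernel

The following construction is that of [6].

**Definition 2.2** (Derived kernel). For characters $f,g$, let $\widehat K_1(f,g)$ be $1$ if $f=g$ and $0$ otherwise. For $m$-strings with $m\ge2$, the *neural response* and the *derived kernel* are

$$N_m(f)(t)=\max_{i=1,2}\widehat K_{m-1}(f\circ h_i,t),\quad t\in T_{m-1},
\qquad\quad
\widehat K_m(f,g)=\big\langle \widehat N_m(f),\widehat N_m(g)\big\rangle .$$

Here $\widehat N_m(f)=N_m(f)/\|N_m(f)\|$, and the inner product is that of $L^2(T_{m-1})$ with the uniform measure.

Inductively, $N_m(f)$ takes the value $1$ at $f\circ h_1$, so the normalization makes sense. Since $\widehat K_m$ is an inner product of unit vectors, we have $\widehat K_m(f,g)\le 1$, with equality exactly when $\widehat N_m(f)=\widehat N_m(g)$.

### 2.3 Pair Strings

**Definition 2.3** (Pair string and code). The *pair string* of an $m$-string $f$, $m\ge2$, is the $(m-1)$-string

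$$Df=\{f(1),f(2)\}\ \ \{f(2),f(3)\}\ \cdots\ \{f(m-1),f(m)\}$$

over the alphabet of subsets of $S$ with one or two elements. For $m\ge 1$, the *code* $\sigma(f)$ is the single character of $D^{m-1}f$.

For example, $D(abb)=\{a,b\}\,\{b\}$ and $\sigma(abb)=\{\{a,b\},\{b\}\}$. The code of a $1$-string is its character. Because the pairs are unordered, $D$ commutes with reversal.

For $m\ge2$, singling out the first or the last application of $D$ gives two recursions:

$$\sigma(f)=\sigma(Df), \tag{1}$$

$$\sigma(f)=\{\sigma(f\circ h_1),\,\sigma(f\circ h_2)\}. \tag{2}$$

The first is immediate. For the second, $D$ commutes with deleting the first or the last character, so the two characters of $D^{m-2}f$ are $\sigma(f\circ h_1)$ and $\sigma(f\circ h_2)$.

## 3 Invariance Properties

We first confirm that the two ambiguities allowed by the theorem do occur. The case of reversal is Corollary 4.1 of [6].

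**Proposition 3.1.** *If two $n$-strings satisfy $f\sim g$ or form a checkerboard pair, then $\widehat K_n(f,g)=1$.*

*Proof.* In both cases $\sigma(f)=\sigma(g)$, because $D$ commutes with reversal and a checkerboard pair has $Df=Dg$. It is therefore enough to show that $m$-strings with equal codes satisfy $\widehat K_m(f,\cdot)=\widehat K_m(g,\cdot)$. This is clear for $m=1$. For $m\ge2$, by (2) and induction, $N_m(f)$ and $N_m(g)$ are pointwise maxima of the same set of functions, so they are equal. □

## 4 Discrimination Properties

We now show that there are no other ambiguities.

**Theorem 4.1** (Smale, Rosasco, Bouvrie, Caponnetto and Poggio [6]). *In the exhaustive architecture over any finite alphabet, two $n$-strings with $\widehat K_n(f,g)=1$ satisfy $f\sim g$ or form a checkerboard pair.*

The kernel enters only through the following fact, which says that the code of a string can be read from the templates to which it responds most strongly.

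**Proposition 4.1.** *If $\widehat K_m(f,g)=1$, then $\sigma(f)=\sigma(g)$.*

*Proof.* We use induction on $m$, the case $m=1$ being the definition of $\widehat K_1$. For $m\ge2$, the maximum of $N_m(f)$ is $1$, and it is attained at both $f\circ h_1$ and $f\circ h_2$. Any maximizer $t$ has $\widehat K_{m-1}(f\circ h_i,t)=1$ for some $i$, and then $\sigma(t)=\sigma(f\circ h_i)$ by induction. Normalization does not change the maximizers, so (2) gives

$$\sigma(f)=\{\sigma(t)\mid t \text{ maximizes } \widehat N_m(f)\}.$$

The same formula holds for $g$, and $\widehat K_m(f,g)=1$ means that $\widehat N_m(f)=\widehat N_m(g)$. □

*Proof of Theorem 4.1.* By Proposition 4.1 it suffices to show that $n$-strings with $\sigma(f)=\sigma(g)$ satisfy $f\sim g$ or form a checkerboard pair. We prove this by induction on $n$, for all finite alphabets at once. For $n=1$ we have $f=g$. Let $n\ge2$. By (1) and the inductive hypothesis, either $Df\sim Dg$, or $Df$ and $Dg$ form a checkerboard pair.

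*Step 1). Pair strings never form a checkerboard pair.* Among three consecutive characters $\{w,x\},\{x,y\},\{y,z\}$ of a pair string, the middle one is contained in the union of the other two. Hence $Df=ABA\cdots$ forces $B\subseteq A$, and $Dg=BAB\cdots$ forces $A\subseteq B$. This is impossible for $A\neq B$, so $Df\sim Dg$.

*Step 2). Recovering the strings.* Reversing $g$ reverses $Dg$. It does not affect the desired conclusion, since the strings of a checkerboard pair are palindromes. We may thus assume $Df=Dg$, that is,

$$\{f(j),f(j+1)\}=\{g(j),g(j+1)\},\qquad 1\le j<n. \tag{3}$$

Since $\{x,y\}=\{x,z\}$ implies $y=z$, agreement of $f$ and $g$ at one position spreads to the adjacent positions and gives $f=g$. If they agree nowhere, then (3) says that $f(j+1)=g(j)$ and $g(j+1)=f(j)$ for all $j<n$. So $f=abab\cdots$ and $g=baba\cdots$ with $a\ne b$. These strings are reversals of each other for $n$ even, and a checkerboard pair for $n$ odd. □

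**Remark 4.1.** The proof needs few templates. Let $T_m\subseteq S^m$, $1\le m\le n$, be nonempty sets such that $t\circ h_1,\,t\circ h_2\in T_{m-1}$ whenever $t\in T_m$ and $m\ge2$. Definition 2.2 and the proof of Proposition 4.1 apply unchanged to strings in these sets, so the theorem holds for $f,g\in T_n$. In particular, for any collection of $n$-strings it suffices to take their substrings as templates.

## A Appendix: Comparison with the Original Proof

The two proofs correspond to the two recursions for the code.

In effect, the proof in [6] follows (2). It compares the two substrings of $f$ of length $n-1$ with the two of $g$. The 81 resulting combinations are reduced to seven, and then to two matchings. Each matched pair may be equal, reversed or a checkerboard, so each matching has nine subcases. These are settled using symmetry, the overlap of the substrings and the parity of $n$.

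The proof above uses (2) only to dispose of the kernel, and then follows (1). There is a single pair of shorter strings to consider, namely $Df$ and $Dg$. The checkerboard alternative for that pair is excluded by two inclusions, and reversal is removed by symmetry. Only equation (3) remains, and its solutions with $f\ne g$ are exactly the two alternating strings. This also locates the exception in the theorem: a checkerboard pair is merged by the first application of $D$, and later applications lose nothing but orientation.
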